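# Low-density valuations and the limits of nonparametric inference for first-price auctions with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax exponent for estimating the conditional probability density function (PDF) of private values at an interior point, from $L$ symmetric first-price auctions with independent private values, a fixed number of risk-neutral bidders, and $d$ covariates. The PDF has $s\ge1$ bounded derivatives in the value and $t\ge1$ in the covariates. It is positive on a fixed compact support, but no common positive lower bound is imposed. The best rate is $L^{-\alpha+o(1)}$, where
$$\alpha=\min\left\{\frac{s}{2s+3+sd/t},\ \frac{s}{s+3+(s+1)d/t}\right\}.$$
The first entry is the exponent under a common lower bound. That standard assumption can therefore be dropped without changing the exponent if and only if $d\le st$. The second entry comes from points where the PDF is small, and is the cost of not knowing where the corresponding bids lie.

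*JEL classification:* C14, D44

*Keywords:* First-price auctions; Independent private values; Minimax lower bounds; Covariates; Information percolation

## 1. Introduction

Guerre et al. (2000), GPV hereafter, showed that a PDF of valuations with $s$ derivatives can be estimated from bids at the optimal uniform rate $(\log L/L)^{s/(2s+3+d)}$. Marmer and Shneyerov (2012), MS hereafter, proposed an asymptotically normal quantile-based estimator, and Ma et al. (2019) developed inference for the GPV estimator itself. These papers assume that the PDF is bounded away from zero. We ask how accurate an estimator can be, uniformly, when the derivatives of the PDF are bounded but the PDF may be arbitrarily small.

Consider first auctions with $n$ bidders and no covariates. Let $F,f$ be the CDF and PDF of valuations, $G,g$ those of bids, and $B$ the bidding strategy. The estimator of MS is built on the identity
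$$f(v)=\left(\frac{n}{n-1}\frac1{g(B(v))}-\frac1{n-1}\frac{G(B(v))\,g'(B(v))}{g^3(B(v))}\right)^{-1}.\tag{1}$$
Small values of $f$ look harmless here. An error in $g'$ enters (1) multiplied by $f^2(v)$, and MS point out that substituting an estimated quantile for $B(v)$ leaves the limit distribution unchanged. When a PDF is estimated from direct observations, low-density points are in fact easier than others (Patschkowski and Rohde, 2016).

We show that with covariates they can be the hardest points, because of the estimation of $B$. The slope of $B$ is proportional to $f$. A valley of width $a$ around $v_0$, in which $f\approx a^s$, is therefore compressed into a layer of bids of thickness $\Delta\approx a^{s+1}$. Across this layer $g$ changes by order $a$. Its position $B(v_0|x)$ can move by $\Delta$ when the covariate $x$ moves by $h\approx\Delta^{1/t}$. A covariate cube of side $h$ contributes about $Lh^d\Delta$ bids to the layer, so the layer can be located only if
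$$Lh^d\Delta a^2\approx L\,a^{s+3+(s+1)d/t}\gtrsim1.\tag{2}$$

This calculation does not prove a lower bound, because an estimator could pool weak evidence from many cubes without locating the layer in any of them. Our main result is that pooling cannot improve the exponent given by (2). We also construct an estimator that attains the resulting minimax exponent.

Assumption 1(e) of MS corresponds to $(s,t)=(R-1,R)$. The minimax exponent is then
$$\frac{R-1}{\max\{2R+1+d(R-1)/R,\ \ R+2+d\}}.\tag{3}$$
For $d\ge1$, this exceeds the GPV exponent for a PDF with $R-1$ derivatives, and no further uniform improvement of the exponent is possible. If instead $t=s$ and $d>s^2$, no estimator attains the GPV exponent uniformly without a common lower bound on $f$. For $s=t=1$, this happens with two covariates.

The lower bound hides the phase of an oscillation behind random shifts. This idea comes from multi-reference alignment (Perry et al., 2019; Bandeira et al., 2020), where the shifts are independent. Ours must form a smooth function of $x$, and we handle the resulting dependence by an erasure argument in the spirit of information percolation (Polyanskiy and Wu, 2020). Priors that randomize over many small cells are familiar from functional estimation (Birgé and Massart, 1995).

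The estimator uses the envelope theorem, as in the shape-constrained approach of Pinkse and Schurter (2019); see also Luo and Wan (2018). Empirical best responses were used by Cherapanamjeri et al. (2022) to estimate CDFs of valuations. We are not aware of an earlier appearance of the exponent in (2) or of the threshold $d=st$.

Section 2 defines the model and the estimator. Section 3 states the lower and upper bounds. Section 4 gives three kinds of additional information that remove the obstruction, and Section 5 concludes. All proofs are in the Appendix.

## 2. Definitions

Fix integers $n\ge2$ and $s,t,d\ge1$, a point $(v_0,x_0)\in(0,1)\times(0,1)^d$, and a constant $A>2$. The data are the bids and covariates $\{(b_{1l},\dots,b_{nl},x_l):l=1,\dots,L\}$ of i.i.d. auctions.

**Assumption 1.**

(a) $x_l$ has a PDF $\varphi$ on $[0,1]^d$, with $1/A\le\varphi\le A$.

(b) Given $x_l$, the valuations $v_{1l},\dots,v_{nl}$ are i.i.d. with a PDF $f(\cdot|x_l)$ that is strictly positive on its support $[0,1]$.

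(c) The derivatives $\partial_v^jf$, $0\le j\le s$, and $\partial_x^mf$, $|m|\le t$, are continuous and bounded by $A$ in absolute value.

(d) $1/A\le F(v_0|x_0)\le1-1/A$.

Bidders are risk neutral and there is no binding reserve price. Hence $b_{il}=B(v_{il}|x_l)$, where
$$B(v|x)=v-\frac{I(v|x)}{F^{n-1}(v|x)},\qquad I(v|x)=\int_0^vF^{n-1}(y|x)\,dy.\tag{4}$$
The inverse strategy is $\xi(b|x)=b+G(b|x)/((n-1)g(b|x))$. A subscript $v$ denotes differentiation in $v$.

Define
$$\alpha_1=\frac{s}{2s+3+sd/t},\qquad\alpha_2=\frac{s}{s+3+(s+1)d/t}.$$
Then $\alpha_2<\alpha_1$ if and only if $d>st$. Since $1/\alpha_1-1<1/\alpha_2$, we also have
$$(1+\nu)\alpha_1>\nu\quad\text{for }0\le\nu\le\alpha_2.\tag{5}$$

For $\nu\in[0,\alpha_2]$, let $\mathcal P_\nu$ be the set of models satisfying Assumption 1 and
$$f(v|x)\le A\left(L^{-\nu}+|v-v_0|^s+\|x-x_0\|^t\right).$$
Thus $\mathcal P_0$ contains every model satisfying Assumption 1, while $\nu>0$ describes a low-density point. Let $\mathcal P^+$ be the subset of $\mathcal P_0$ on which $f\ge1/A$. Each member of $\mathcal P_0$ has a PDF bounded away from zero, but the bound depends on the member.

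We now define the estimator. Let $Y_l=\max_{i\le n-1}b_{il}$, and let
$$u_l(v,b)=(v-b)\,1\{Y_l\le b\}$$
be the payoff of type $v$ from bidding $b$ against these rivals. Its conditional mean is maximized at $b=B(v|x_l)$, with maximum $I(v|x_l)$. Moreover, $I_v=F^{n-1}$ and $I_{vv}=(n-1)F^{n-2}f$. We learn a strategy on one half of the sample and differentiate its payoff on the other half.

Choose a large constant $C_0$ and then a large integer $k$, neither depending on $L$. Set
$$\epsilon=\max\left\{L^{-(1+\nu)\alpha_1},\left(\frac{\log^2L}{L}\right)^{\alpha_2}\right\},\quad a=\epsilon^{1/s},\quad H=\epsilon^{1/t},\quad\Delta=C_0a^{s+1},\quad\delta=\frac a{k^2}.\tag{6}$$
Divide $[v_0,v_0+a]\times(x_0+[0,H]^d)$ into $k^{d+1}$ *boxes* $S=V\times U$ by cutting each side into $k$ equal parts. Divide each $U$ into cubic *cells* of side $h$, where $h$ is the largest number not exceeding $a^{(s+1)/t}$ for which $H/(kh)$ is an integer.

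For a cell $D$, let $\mathcal B_D$ consist of the polynomials $\beta:[v_0,v_0+a]\times D\to[0,1]$ of degree at most $s$ in $v$ and $t$ in $x$ whose coefficients, after rescaling the domain to the unit cube, are multiples of $1/L$.

*Step 1: choice of a box.* For each box $S=[v',v'']\times U$, fix a cell $D\subset U$ with center $x_D$, and divide it into $k^d$ equal cubes $D'$. For each $v\in\{v',v''\}$, find $p^v\in\{\beta(v,\cdot):\beta\in\mathcal B_D\}$ such that, for every $D'$ and both signs,
$$\frac1L\sum_{l:\,x_l\in D'}\Big\{u_l\big(v\pm\delta,\,p^v(x_l)\mp\Delta\big)-u_l\big(v\pm\delta,\,p^v(x_l)\mp2\Delta\big)\Big\}>\frac{h^d\Delta a}{(\log L)^{1/4}}.\tag{7}$$
Put $\hat M_S=(p^{v''}(x_D)-p^{v'}(x_D))\,k/a$. If some $p^v$ does not exist, or if $\max_S\hat M_S\le2k^2\epsilon$, set $\hat f=0$. Otherwise continue with a box $S=V\times U$ that maximizes $\hat M_S$. This step avoids regions where the strategy is too flat.

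*Step 2: empirical best response.* On each cell $D\subset U$, let $\hat\beta$ maximize
$$\sum_{l\le L/2,\ x_l\in D}\int_Vu_l(v,\beta(v,x_l))\,dv\qquad\text{over }\beta\in\mathcal B_D.$$

*Step 3: differentiation.* Fix a smooth kernel $K$ supported in the interior of $(V-v_0)/a$, with $\int K=1$ and $\int y^mK(y)\,dy=0$ for $1\le m<s$. For $j=1,2$, put
$$Z_{jl}=\frac{(-1)^j}{a^{j+1}}\int_VK^{(j)}\Big(\frac{v-v_0}a\Big)\,u_l(v,\hat\beta(v,x_l))\,dv.$$
Using the observations with $l>L/2$ and $x_l\in U$, regress $Z_{jl}$ on polynomials of degree at most $t$ in $x_l$. Let $\hat I_j$ be the fitted value at $x_0$. Truncate $\hat I_1$ to $[A^{1-n},1]$, and set
$$\hat f=\frac{\hat I_2}{(n-1)\,\hat I_1^{(n-2)/(n-1)}}.$$
All ties are resolved by a fixed rule.

## 3. Asymptotic properties

We begin with the lower bounds. The infima below are over all estimators.

**Theorem 1.** *Let $A$ be sufficiently large and $\nu\in[0,\alpha_2]$.*

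*(a) For every $\alpha>\alpha_2$,*
$$\liminf_{L\to\infty}\ \inf_{\tilde f}\ \sup_{P\in\mathcal P_\nu}P\big(|\tilde f-f(v_0|x_0)|\ge L^{-\alpha}\big)\ge\frac12.$$
*The same bound holds for estimating the unconditional PDF $\int f(v_0|x)\varphi(x)\,dx$.*

*(b) For some $c>0$,*
$$\liminf_{L\to\infty}\ \inf_{\tilde f}\ \sup_{P\in\mathcal P_\nu}P\big(|\tilde f-f(v_0|x_0)|\ge cL^{-(1+\nu)\alpha_1}\big)\ge\frac14.$$
*This remains true if the function $B(v_0|\cdot)$ is revealed. For $\nu=0$, it also holds over $\mathcal P^+$.*

Part (b) is a two-point bound of the usual kind. Part (a) is the new obstruction, and averaging over the covariates does not remove it. For example, when $(s,t)=(R-1,R)$ and $d\ge R$, the unconditional PDF cannot be estimated uniformly at the one-dimensional rate $L^{-s/(2s+3)}$.

For the upper bound, define the regret of type $v$ from bidding $b$ as
$$\rho(v,b|x)=I(v|x)-E[u_l(v,b)\mid x_l=x].$$
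The next lemma shows that regret controls the sampling noise of a strategy, once payoffs are integrated over types. No lower bound on $f$ enters.

**Lemma 1.** *There are a neighborhood $\mathcal N$ of $(v_0,x_0)$ and a constant $C$, common to all models in $\mathcal P_0$, with the following property. If $V$ is an interval with $V\times\{x\}\subset\mathcal N$ and $\beta:V\to[0,1]$ is measurable, then*
$$E\Big[\Big(\int_V\big|u_l(v,\beta(v))-u_l(v,B(v|x))\big|\,dv\Big)^2\,\Big|\,x_l=x\Big]\le C\int_V\rho(v,\beta(v)|x)\,dv.$$

**Theorem 2.** *Let $\nu\in[0,\alpha_2]$. The estimator of Section 2 satisfies, uniformly over $\mathcal P_\nu$,*
$$\hat f-f(v_0|x_0)=O_p\left(L^{-(1+\nu)\alpha_1}+\Big(\frac{\log^2L}{L}\Big)^{\alpha_2}\right).$$

The *minimax exponent* of a class is the supremum of those $\alpha$ for which some estimator has error $O_p(L^{-\alpha})$ uniformly over the class.

**Corollary 1.** *For sufficiently large $A$ and $\nu\in[0,\alpha_2]$, the minimax exponent of $\mathcal P_\nu$ is $\min\{(1+\nu)\alpha_1,\alpha_2\}$.*

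Taking $\nu=0$ and $(s,t)=(R-1,R)$ gives (3). The obstruction also applies to confidence intervals.

**Corollary 2.** *Under the conditions of Theorem 1, suppose that an interval $CI_L$ covers $f(v_0|x_0)$ with probability at least $1-\tau-o(1)$, uniformly over $\mathcal P_\nu$. Then, for every $\alpha>\alpha_2$,*
$$\liminf_{L\to\infty}\ \sup_{P\in\mathcal P_\nu}P\big(\operatorname{length}(CI_L)\ge L^{-\alpha}\big)\ge1-2\tau.$$

These results do not conflict with asymptotic normality at a fixed model. They limit how uniform the corresponding approximations can be.

## 4. Additional information about the model

The term involving $\alpha_2$ disappears in each of the following cases.

**Theorem 3.** *Let $\nu\in[0,\alpha_2]$.*

*(a) If $B(v_0|\cdot)$ is known, the rate $L^{-(1+\nu)\alpha_1}$ is attainable uniformly over $\mathcal P_\nu$.*

*(b) If $t=s$, the same rate is attainable, without knowing $B$, uniformly over those models in $\mathcal P_\nu$ for which $F$ has continuous partial derivatives of order $s+1$ in $x$, bounded by $A$.*

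*(c) The rate $L^{-\alpha_1}$ is attainable uniformly over $\mathcal P^+$.*

Part (a) identifies the unknown location of the bids as the source of the loss. By (5) and Corollary 1, not knowing $B(v_0|\cdot)$ costs a power of $L$ for every $d\ge1$, provided $\nu$ is close enough to $\alpha_2$. With $R=2$ and a single covariate, this occurs for $1/10<\nu\le1/5$.

Part (b) uses the smoothness condition of GPV, which gives $F$ one more derivative in $x$ than $f$. That extra derivative substitutes for the lower bound on $f$.

Part (c) is a benchmark. With Theorem 1(b) and Corollary 1, it shows that for large $A$ the classes $\mathcal P_0$ and $\mathcal P^+$ have the same minimax exponent if and only if $d\le st$.

## 5. Concluding remarks

Equilibrium bidding compresses rare valuations into a thin layer of bids, and covariates move this layer. When $d>st$, locating it is harder than estimating the derivative of the bid PDF, and it determines the minimax exponent.

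Our bounds match up to constants when $(1+\nu)\alpha_1<\alpha_2$. Otherwise they match up to a factor $L^{o(1)}$, and we have not determined the logarithmic term. The estimator serves to establish attainability. Its tuning uses $s,t,\nu$ and $A$, and we make no claim about its finite-sample performance.

## Appendix of proofs

Positive constants $c,C$ may change from line to line and do not depend on $L$ or on the model. Statements hold for all large $L$. "With high probability" means with probability tending to one uniformly over the class.

### A.1. Lower bounds

In this subsection $\varphi\equiv1$, constants do not depend on $A$, and $c_n=(n-1)/n$. We specify models through their strategies.

**Lemma A.1.** *Let $B$ be smooth on $[0,1]$, with $B'>0$, $B(v)<v$ for $v>0$, and $B(v)=c_nv$ near zero. Then $B$ is the equilibrium strategy for*
$$F(v)=\exp\Big(-\frac1{n-1}\int_v^1\frac{B'(y)}{y-B(y)}\,dy\Big),\qquad f=\frac{FB'}{(n-1)(v-B)}.\tag{A.1}$$
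*With $\xi=B^{-1}$, the bid PDF on $(0,B(1))$ satisfies*
$$\log g(b)=-\log\big((n-1)(\xi(b)-b)\big)-\frac1{n-1}\int_b^{B(1)}\frac{dy}{\xi(y)-y}.\tag{A.2}$$

**Proof.** The function $F$ is increasing, equals one at $v=1$, and is proportional to $v$ near zero. Differentiation gives $((v-B)F^{n-1})'=F^{n-1}$, which yields (4). Changing variables in $G=F\circ\xi$ and differentiating gives (A.2). ∎

Fix the following smooth functions:

- $\chi:[0,1]\to[0,1]$, equal to one near $v_0$ and to zero near $0$ and $1$;
- $\Phi\ge1$, equal to one on $[-1,1]$ and to $|y|^s$ for $|y|\ge2$;
- $\psi$, supported in $(-1/2,1/2)$, with $\psi(0)=1$;
- $\Lambda\ge0$, supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\Lambda(\cdot-j)=1$, so that $\Lambda(0)=1$.

Define a valley by
$$J(0)=0,\qquad J'(v)=1-\chi(v)+\chi(v)\,a^s\,\Phi\big((v-v_0)/a\big),$$
and let $r(v)=a+|v-v_0|$. For $a$ at most a small constant $a_0$, we have $J'=a^s$ on $|v-v_0|\le a$, and
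$$J'\le1,\qquad cr^s\le J'\le Cr^s,\qquad|J^{(j+1)}|\le C_jr^{s-j}\quad(j\ge0).\tag{A.3}$$

All strategies below have the form $B(v|x)=c_n(J(v)+e(v,x))$. The perturbation $e$ tends to zero uniformly, vanishes for $v$ in fixed neighborhoods of $0$ and $1$, and satisfies $|e_v|\le J'/2$. Both $e$ and $e_v$ have bounded derivatives up to order $s$ in $v$ and up to order $t$ in $x$.

For such a strategy and a small fixed $v_1$, we have $f(v|x)=F(v_1|x)/v_1$ on $[0,2v_1]$ and $v-B\ge c$ on $[v_1,1]$. Thus (A.1) shows that Assumption 1 holds for large $A$, and that $cr^s\le f\le Cr^s$. The model therefore belongs to $\mathcal P_\nu$ whenever $a^s\le L^{-\nu}$. The support of bids does not depend on $e$, and $g\le C$. Also,
$$f(v_0|x)=\Big(c_J+O\Big(\int_0^1|e_v(v,x)|\,dv\Big)\Big)\big(a^s+e_v(v_0,x)\big),\tag{A.4}$$
where $c_J\in[c,C]$ does not depend on $e$.

For the main construction, let $a\to0$, $\omega\to\infty$ and $\Delta=a^{s+1}$. For a shift $z\in[-1,1]$ and a phase $\phi\in\mathbb R$, take
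$$e=\Delta z\chi(v)+\Delta\omega^{-s-1}\psi(y)\sin(\omega y+\phi),\qquad y=(v-v_0)/a.\tag{A.5}$$
Write $g(b;z,\phi)$ for the bid PDF, and define
$$\partial_*=\partial_z+\omega\,\partial_\phi,\qquad\sigma^2=a^{s+3}\log(1/a).$$
The direction $\partial_*$ moves the valley while keeping the oscillation in place on the bid axis. For this reason the following bound does not involve $\omega$.

**Lemma A.2.** *For $i+j\ge1$, $\int(\partial_*^i\partial_\phi^jg)^2/g\,db\le C_{ij}\sigma^2$.*

**Proof.** All parameter derivatives are taken at fixed $b$. We first show that
$$|\partial_*^i\partial_\phi^j\xi(b)|\le C_{ij}\,w(b),\qquad w(b)=\Delta\,r(\xi(b))^{-s}\le a.\tag{A.6}$$

Suppose that $|\xi(b)-v_0|<a$. Put $y=(\xi(b)-v_0)/a$ and $\vartheta=\omega y+\phi$. Then
$$b/c_n=J(v_0)+\Delta\big(y+z+\omega^{-s-1}\psi(y)\sin\vartheta\big).$$
Let $T_1=\omega^{-s}\psi(y)\cos\vartheta$, $T_2=\omega^{-s}\psi'(y)\sin\vartheta$ and $T=1+T_1+T_2/\omega\ge1/2$. Implicit differentiation gives
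$$\partial_*y=-\frac{1+T_1}{T},\quad\partial_*\vartheta=\frac{T_2}T,\quad\partial_\phi y=-\frac{T_1}{\omega T},\quad\partial_\phi\vartheta=1-\frac{T_1}T.$$
As functions of $(y,\vartheta)$, the right-hand sides have derivatives of every order bounded uniformly in $\omega$. By induction, $\partial_*^i\partial_\phi^jy=O(1)$. Since $w\ge2^{-s}a$ in this region, (A.6) follows.

Suppose next that $|\xi(b)-v_0|>a/2$. Then $\partial_\phi\xi=0$ and $\partial_z^i\xi=\Theta_i(\xi,z)$, where
$$\Theta_1=-\frac{\Delta\chi}{J'+\Delta z\chi'},\qquad\Theta_{i+1}=\partial_z\Theta_i+\Theta_1\,\partial_v\Theta_i.$$
By (A.3), and because $r\ge c$ where $\chi'\neq0$, we have $|\partial_v^m\partial_z^{m'}\Theta_1|\le C_{mm'}\Delta r^{-s-m}$ for all $m,m'\ge0$. Since $\Delta r^{-s-1}\le1$, the recursion preserves bounds of this form. This proves (A.6).

Near $b=0$, $\xi$ does not depend on the parameters, and elsewhere $\xi-b\ge c$. Hence (A.2), (A.6) and $w\le1$ give $|\partial_*^i\partial_\phi^jg|\le C_{ij}(w+\int w)\,g$. Finally,
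$$\int w^2\,db=\Delta^2\int r^{-2s}B_v\,dv\le C\Delta^2\int r^{-s}\,dv\le C\sigma^2.\qquad∎$$

**Lemma A.3.** *Let $g_1,\dots,g_m$ be positive PDFs on a fixed compact interval that depend smoothly on a parameter vector. Let $\partial_1,\dots,\partial_q$, $q\ge1$, be derivatives in fixed parameter directions, and write $\partial_E=\prod_{j\in E}\partial_j$. Suppose that $\int(\partial_Eg_i)^2/g_i\le\bar\sigma^2\le1/m$ for all $i$ and all nonempty $E\subset\{1,\dots,q\}$. Then $p=\prod_ig_i(b_i)$ satisfies*
$$\|\partial_1\cdots\partial_qp\|_1\le C_q(m\bar\sigma^2)^{1/2}.$$

**Proof.** The ratio $\partial_1\cdots\partial_qp/p$ is the sum, over maps $\iota:\{1,\dots,q\}\to\{1,\dots,m\}$, of $\prod_{i\in\operatorname{range}\iota}(\partial_{\iota^{-1}(i)}g_i)/g_i$. Under $p$, the factors are independent with mean zero, so terms with different ranges are orthogonal. Each range arises from at most $q^q$ maps. The second moment of the ratio is therefore at most $q^{2q}\sum_{j=1}^q(m\bar\sigma^2)^j$. Apply the Cauchy–Schwarz inequality. ∎

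The next lemma rules out pooling across cells.

**Lemma A.4.** *Let $\zeta_j$, $j\in\mathbb Z^d$, be independent, and let $\mathcal C$ be a set of $N$ lattice cells. Given $\zeta$ and $\phi\in\{0,\pi\}$, the cells generate independent data. The density $p_D(\cdot;\zeta,\phi)$ of cell $D$ depends on $\zeta$ only through the corners of $D$. For $\mathcal A\subset\mathcal C$, put $\bar p_{\mathcal A}^{\,\phi}=E_\zeta\prod_{D\in\mathcal A}p_D$. Suppose that, for some $\kappa\in(0,1)$ and integer $m_0\ge1$,*

*(i) $\int\inf_{\zeta,\phi}p_D\ge1-\kappa$ for every $D$;*

*(ii) $\|\bar p_{\mathcal A}^{\,0}-\bar p_{\mathcal A}^{\,\pi}\|_1\le\delta_0$ whenever $|\mathcal A|\le m_0$.*

*Then*
$$\|\bar p_{\mathcal C}^{\,0}-\bar p_{\mathcal C}^{\,\pi}\|_1\le C_{d,m_0}N\kappa^{m_0+1}+N(2/\kappa)^{m_0}\delta_0.$$

**Proof.** By (i), $p_D=(1-\kappa)r_D+\kappa q_D$, where $r_D$ and $q_D$ are probability densities and $r_D$ does not depend on $(\zeta,\phi)$. Declare cells open independently with probability $\kappa$. Draw from $q_D$ in open cells and from $r_D$ in the others. Revealing the open set can only increase the distance between the two laws.

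Call two cells adjacent if they share a corner. There are at most $C_{d,m_0}N$ connected sets of $m_0+1$ cells. Hence the probability of an open component with more than $m_0$ cells is at most $C_{d,m_0}N\kappa^{m_0+1}$.

Given the open set, distinct components involve disjoint sets of the $\zeta_j$, so their data are independent. The density on a component $\mathcal A$ is
$$E_\zeta\prod_{D\in\mathcal A}q_D=\kappa^{-|\mathcal A|}\sum_{\mathcal A'\subset\mathcal A}(\kappa-1)^{|\mathcal A\setminus\mathcal A'|}\ \bar p^{\,\phi}_{\mathcal A'}\prod_{D\in\mathcal A\setminus\mathcal A'}r_D.$$
If $|\mathcal A|\le m_0$, its two versions differ in $L^1$ by at most $(2/\kappa)^{m_0}\delta_0$. Sum over at most $N$ components. ∎

**Proof of Theorem 1(a).** Fix a small $\eta>0$ and set
$$a^s=L^{-(1+\eta)\alpha_2},\qquad h=\Delta^{1/t},\qquad\omega=L^{\eta/2^{d+2}}.$$
Then $Lh^da^{s+3}=L^{-\eta}$. For small $\eta$, $Lh^d$ grows as a power of $L$, $\Delta=o(\omega^{-s})$, and $L^{-\alpha}=o(a^s\omega^{-s})$.

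Let the $\zeta_j$ be i.i.d. with a smooth PDF supported in $(-1,1)$. In (A.5), take
$$z=z(x)=\sum_j\zeta_j\Lambda(x/h-j)\in[-1,1].$$
Because $h^t=\Delta$, the derivatives of $\Delta z(x)$ up to order $t$ are bounded. The $j$-th derivative in $v$ of the oscillating part of $e_v$ is $O((a/\omega)^{s-j})$ for $j\le s$. Thus $e$ has the required properties, and every realization belongs to $\mathcal P_\nu$.

By (A.4), uniformly in $x$ and $\zeta$,
$$f(v_0|x)=c_Ja^s\big(1+\omega^{-s}\cos\phi+O(\Delta)\big),\qquad\phi\in\{0,\pi\}.\tag{A.7}$$
For either target in the theorem, all values under $\phi=0$ therefore exceed all values under $\phi=\pi$ by at least $ca^s\omega^{-s}$. It suffices to show that the two laws of the data, averaged over $\zeta$, have total variation distance $o(1)$. Every test of $\phi$ then has error probabilities summing to at least $1-o(1)$, and the claim follows by thresholding the estimator.

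Condition on the covariates, whose law is the same under both hypotheses. Use the cells $h(j+[0,1)^d)$ that meet $[0,1]^d$; there are $N\le L$ of them. By Chernoff's inequality, with probability tending to one each contains at most $2Lh^d$ auctions. On this event, the number $m$ of bids in any bounded number of cells satisfies
$$m\sigma^2\le CL^{-\eta}\log L.\tag{A.8}$$
We verify the two conditions of Lemma A.4.

*Condition (i).* The density $p_D$ depends on a vector $\theta\in[-1,1]^{2^d}\times[0,\pi]$, consisting of the corner variables and the phase. On a bid from auction $l$, the operator $\omega^{-1}\partial_{\zeta_j}$ acts as $\Lambda(x_l/h-j)(\omega^{-1}\partial_*-\partial_\phi)$. By Lemmas A.2 and A.3 and (A.8), every mixed derivative in a nonempty set $E$ of distinct coordinates of $\theta$ satisfies
$$\|\partial_Ep_D\|_1\le C\omega^{2^d}(m\sigma^2)^{1/2}\le CL^{-\eta/4}\sqrt{\log L}.$$
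The fundamental theorem of calculus, applied in each coordinate, gives
$$p_D(\cdot;\theta)-p_D(\cdot;0)=\sum_{E\ne\emptyset}\int_0^{\theta_E}\partial_Ep_D(\cdot;\theta'_E,0)\,d\theta'_E.$$
Consequently $\int\sup_\theta|p_D(\cdot;\theta)-p_D(\cdot;0)|\le CL^{-\eta/4}\sqrt{\log L}$, and (i) holds with $\kappa=L^{-\eta/8}$. Fix $m_0$ so large that $L\kappa^{m_0+1}\to0$.

*Condition (ii).* Let $|\mathcal A|\le m_0$, put $p_{\mathcal A}=\prod_{D\in\mathcal A}p_D$, and let $\lambda(\zeta)$ be the joint PDF of the corner variables involved. Summing over these corners, define
$$\mathcal D=\sum_j\partial_{\zeta_j}+\omega\,\partial_\phi.$$
The translates of $\Lambda$ sum to one, so $\mathcal D$ acts on each factor $g$ of $p_{\mathcal A}$ exactly as $\partial_*$. Lemmas A.2 and A.3 give $\|\mathcal D^qp_{\mathcal A}\|_1\le C_q$ for every $q\ge0$.

Since $\lambda$ is smooth with compact support, total derivatives in $\zeta$ integrate to zero. Hence
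$$\omega^q\,\partial_\phi^q\,\bar p^{\,\phi}_{\mathcal A}=\int\mathcal D^q(\lambda p_{\mathcal A})\,d\zeta,$$
and Leibniz's rule gives $\sup_\phi\|\partial_\phi^q\bar p^{\,\phi}_{\mathcal A}\|_1\le C_q\omega^{-q}$.

The map $\phi\mapsto\bar p^{\,\phi}_{\mathcal A}$ is $2\pi$-periodic, so each of its derivatives averages to zero over a period. Therefore
$$\sup_\phi\|\partial^j_\phi\bar p^{\,\phi}_{\mathcal A}\|_1\le2\pi\sup_\phi\|\partial_\phi^{j+1}\bar p^{\,\phi}_{\mathcal A}\|_1\qquad(j\ge1).$$
It follows that (ii) holds with $\delta_0=C_q\omega^{-q}$ for every fixed $q$. Choose $q$ so large that $L(2/\kappa)^{m_0}\omega^{-q}\to0$. Lemma A.4 completes the proof. ∎

**Proof of Theorem 1(b).** Take $a=a_0L^{-\nu/s}$ and $a_1^s=c_1L^{-(1+\nu)\alpha_1}$. By (5), $a_1=o(a)$. For $z\in[0,1]$, use
$$e=z\,a_1^{s+1}\,y\psi(y)\,\Lambda\big((x-x_0)/a_1^{s/t}\big),\qquad y=(v-v_0)/a_1.$$
These models belong to $\mathcal P_\nu$, and to $\mathcal P^+$ if $\nu=0$. They share the function $B(v_0|\cdot)$. By (A.4), the targets at $z=0$ and $z=1$ differ by at least $ca_1^s$.

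By (A.2), the Fisher information for $z$ in one bid is at most
$$C\int(\partial_z\xi)^2\,db=C\int\frac{(\partial_zB)^2}{B_v}\,dv\le\frac{Ca_1^{2s+3}}{a^s}.$$
It vanishes outside a set of covariates of volume $Ca_1^{sd/t}$. The squared Hellinger distance between the samples at $z=0$ and $z=1$ is thus at most $CLa_1^{s/\alpha_1}/a^s\le Cc_1^{1/\alpha_1}$. For small $c_1$, their total variation distance is at most $1/2$, which gives the claim. ∎

**Proof of Corollary 2.** Consider the two mixtures in the proof of Theorem 1(a). Under each, $CI_L$ meets the corresponding range of targets in (A.7) with probability at least $1-\tau-o(1)$. The mixtures are $o(1)$ apart, so under either one $CI_L$ meets both ranges with probability at least $1-2\tau-o(1)$. ∎

### A.2. Upper bounds

We first record some consequences of Assumption 1. Since $f\le A$, we have $F^n/(nA)\le I\le F^{n-1}$. On a fixed neighborhood $\mathcal N$ of $(v_0,x_0)$, $c\le F\le1-c$, and
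$$B_v=(n-1)fI/F^n\in[cf,Cf].\tag{A.9}$$
On $\mathcal N$, the functions $B,B_v,I_v,I_{vv}$ have bounded derivatives up to order $s$ in $v$ and up to order $t$ in $x$.

Let $\Gamma=G^{n-1}$ and $\gamma$ be the conditional CDF and PDF of $Y_l$, and let $\bar b=B(1|x)$. On $(0,\bar b)$ we have $\gamma=\Gamma/(\xi-b)$, which equals $F^{2n-2}/I$ evaluated at $\xi(b|x)$. Hence $\Gamma\le\gamma\le nA$. It follows that, for some $c_0>0$,
$$(v,x)\in\mathcal N,\ |b-B(v|x)|\le c_0\ \Longrightarrow\ 0<b<\bar b,\quad\gamma(b|x)\ge c,\quad\xi'(b|x)\ge c.\tag{A.10}$$
Indeed, $\Gamma(b|x)$ stays away from $0$ and $1$ there, and $B_v\le(n-1)A/F$. Finally, $\rho$ is continuous, vanishes at $b=B(v|x)$, and satisfies
$$\partial_b\rho(v,b|x)=\begin{cases}0,&b<0,\\(\xi(b|x)-v)\,\gamma(b|x),&0<b<\bar b,\\1,&b>\bar b.\end{cases}\tag{A.11}$$

**Proof of Lemma 1.** Suppress $x$. By (A.10) and (A.11), $\rho(v,b)\ge c(b-B(v))^2$ when $|b-B(v)|\le c_0$. Since $\rho$ is monotone on each side of $B(v)$, this extends to all $b\in[0,1]$ with a smaller $c$.

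Let $\Omega(y)$ be the set of $v\in V$ for which $y$ lies between $B(v)$ and $\beta(v)$, and let $|\Omega(y)|$ be its Lebesgue measure. The random integral in the lemma is at most
$$\int_V|\beta-B|\,dv+|\Omega(Y_l)|.$$
The square of the first term is at most $C\int_V\rho\,dv$. For the second, any measurable $\Omega\subset\mathbb R$ and any point $v^*$ satisfy $|\Omega|^2\le4\int_\Omega|v^*-v|\,dv$. Take $v^*=\xi(Y_l)$. Fubini's theorem and (A.11) then give
$$E|\Omega(Y_l)|^2\le4\int_VE\big[|\xi(Y_l)-v|\,1\{v\in\Omega(Y_l)\}\big]\,dv\le4\int_V\rho(v,\beta(v))\,dv.\qquad∎$$

**Proof of Theorem 2.** The notation is that of (6). Since $h/a^{(s+1)/t}\to1$,
$$Lh^da^{s+3}\ge c\log^2L,\qquad\frac{L^{-\nu}+\epsilon}{LH^da^3}\le C\epsilon^2.\tag{A.12}$$

*Approximation.* On $[v_0-a,v_0+2a]\times(x_0+[0,H]^d)$, interpolate $B_v$ in $v$ at $s$ equally spaced nodes, and expand its values at the nodes in $x$ to order $t-1$. This gives a polynomial within $C(a^s+H^t)\le C\epsilon$ of $B_v$.

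Integrate this polynomial from $v_0$, add the Taylor polynomial of $B(v_0|\cdot)$ on a cell $D$, and round the coefficients. The result is within $C(a\epsilon+h^t+1/L)$ of $B$, and takes values in $[0,1]$ by (A.10). Thus, for a constant $C_0$ not depending on $k$, some $\beta^*\in\mathcal B_D$ satisfies
$$|\beta^*-B|\le\Delta\quad\text{on }[v_0,v_0+a]\times D.\tag{A.13}$$
The number of cells and the size of each $\mathcal B_D$ are at most $L^C$.

*Analysis of Step 1.* Let $S^+$ be the box $S$ extended by $a/k$ at both ends in $v$, and let $M$ be the maximum of $B_v$ over the union of the $S^+$. By (A.9), $M\le C(L^{-\nu}+\epsilon)$. By the polynomial approximation above and equivalence of norms on polynomials, $B_v$ oscillates on each $S^+$ by at most $C(M/k+\epsilon)$, where $C$ does not depend on $k$.

Each summand in (7), including the indicator of $D'$, is bounded and has second moment at most $Ch^d\Delta$. By Bernstein's inequality, a union bound and (A.12), with high probability all statistics in (7), for all candidates, are within $Ch^d\Delta a/\sqrt{\log L}$ of their means. We work on this event.

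For $p^*=\beta^*(v,\cdot)$, (A.10), (A.11) and (A.13) show that the means are at least $ch^d\Delta a$. Hence $p^*$ satisfies (7).

Conversely, any $p$ satisfying (7) has positive means. By (A.11), each $D'$ then contains a point where $p-2\Delta<B(v+\delta|\cdot)$ and a point where $p+2\Delta>B(v-\delta|\cdot)$. So $p-p^*$ is at most $3\Delta+M\delta$ somewhere in $D'$, and at least $-(3\Delta+M\delta)$ somewhere in $D'$. For large $k$, the oscillation of the polynomial $p-p^*$ on $D'$ is at most half its supremum norm on $D$. Therefore
$$\sup_D|p-p^*|\le2(3\Delta+M\delta).$$

It follows that, for a constant $C_1$ not depending on $k$ and for $k\ge8C_1$,
$$\sup_{S^+}|\hat M_S-B_v|\le C_1(M/k+k\epsilon)\le(M+k^2\epsilon)/8\quad\text{for all }S.$$
In particular, $|\max_S\hat M_S-M|\le(M+k^2\epsilon)/8$.

If $\max_S\hat M_S\le2k^2\epsilon$, then $M\le3k^2\epsilon$, and $\hat f=0$ has error $O(\epsilon)$ by (A.9). Otherwise $M\ge k^2\epsilon$, and $B_v\ge M/2$ on the selected $S^+$. For $k\ge2C_0$, this implies
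$$|B(v\pm a/k\,|x)-B(v|x)|\ge\Delta\quad\text{for all }(v,x)\in S.\tag{A.14}$$
Property (A.14) is nonrandom, and the number of boxes is fixed. It therefore suffices to analyze Steps 2 and 3 for a fixed box satisfying (A.14).

*Analysis of Step 2.* For $\beta\in\mathcal B_D$, let
$$X_l(\beta)=1\{x_l\in D\}\int_V\big[u_l(v,B(v|x_l))-u_l(v,\beta(v,x_l))\big]\,dv.$$
This variable is bounded, with mean
$$\mathcal R_D(\beta)=\int_D\int_V\rho(v,\beta(v,x)|x)\,dv\,\varphi(x)\,dx.$$
By Lemma 1, its second moment is at most $C\mathcal R_D(\beta)$. Bernstein's inequality shows that, with high probability and for all $D$ and $\beta$, its average over the first half of the sample is within $\mathcal R_D(\beta)/2+C\log L/L$ of its mean. Since $\hat\beta$ minimizes this average,
$$\mathcal R_D(\hat\beta)\le3\min_{\beta\in\mathcal B_D}\mathcal R_D(\beta)+C\log L/L.\tag{A.15}$$

By (A.14), $|\xi(b|x)-v|\le a$ whenever $|b-B(v|x)|\le\Delta$. Hence $\rho(v,\beta^*(v,x)|x)\le Ca\Delta$, and $\mathcal R_D(\beta^*)\le Ch^da^{s+3}$. Write $\bar\rho(x)=\int_V\rho(v,\hat\beta(v,x)|x)\,dv$. Summing (A.15) over cells and using (A.12), we obtain with high probability
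$$\int_U\bar\rho(x)\varphi(x)\,dx\le CH^da^{s+3}.\tag{A.16}$$

*Analysis of Step 3.* Before truncation, $\hat I_j=\sum_lw_lZ_{jl}$, where the least-squares weights depend only on the covariates in the second half. The rescaled Gram matrix concentrates around its mean, whose eigenvalues are bounded away from zero by Assumption 1(a). Also, $x_0$ is within $CH$ of $U$. Hence, with high probability, the weights reproduce polynomials of degree at most $t$ at $x_0$, and
$$\sum_l|w_l|\le C,\qquad\max_l|w_l|\le C/(LH^d).$$
By (A.16), independence of the two halves and Markov's inequality,
$$\sum_l|w_l|\,\bar\rho(x_l)=O_p(a^{s+3}).\tag{A.17}$$

Expectations below are conditional on the first half and on all covariates. Let $Z^0_{jl}$ be $Z_{jl}$ with $B$ in place of $\hat\beta$. Integration by parts gives
$$EZ^0_{jl}=\int K(y)\,\partial_v^jI(v_0+ay|x_l)\,dy.$$
This function of $x_l$ has $t$ bounded derivatives, and its value at $x_0$ is $\partial_v^jI(v_0|x_0)+O(a^s)$. Moreover, $|E(Z_{jl}-Z_{jl}^0)|\le Ca^{-j-1}\bar\rho(x_l)$. By (A.17), the conditional bias of $\hat I_j$ is
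$$O_p(a^s+H^t+a^{s+2-j})=O_p(\epsilon).$$

For the variance, write $V=[v',v'']$. The function $v\mapsto u_l(v,B(v'|x_l))$ is affine. Its contribution to the integral defining $Z^0_{jl}$ is zero for $j=2$, and lies in $[0,1]$ for $j=1$. The remainder satisfies
$$|u_l(v,B(v|x_l))-u_l(v,B(v'|x_l))|\le Ma+1\{B(v'|x_l)<Y_l\le B(v''|x_l)\},$$
and the right-hand side has second moment at most $CMa$. Applying Lemma 1 to $Z_{jl}-Z^0_{jl}$, we find
$$EZ_{jl}^2\le C\big(1\{j=1\}+Ma^{1-2j}+a^{-2j-2}\bar\rho(x_l)\big).$$
With (A.12) and (A.17), this gives, at $(v_0,x_0)$,
$$\hat I_2-I_{vv}=O_p(\epsilon),\qquad\hat I_1-I_v=O_p\big(\epsilon+(LH^d)^{-1/2}\big).$$

Truncation does not increase the second error. Finally,
$$|\hat f-f(v_0|x_0)|\le C|\hat I_2-I_{vv}|+CI_{vv}|\hat I_1-I_v|.$$
Here $I_{vv}(v_0|x_0)\le CL^{-\nu}$, and $L^{-\nu}(LH^d)^{-1/2}\le C\epsilon$ by (A.12). The theorem follows, and with Theorem 1 it gives Corollary 1. ∎

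**Proof of Theorem 3.** For (a) and (b), take $\epsilon=L^{-(1+\nu)\alpha_1}$ and $h=H/k$. Then $LH^da^{s+3}=L^{-\nu}/\epsilon$ grows as a power of $L$ by (5), so (A.12) holds.

In (a), replace $\mathcal B_D$ by the $[0,1]$-valued functions of the form $B(v_0|x)$ plus a polynomial with the same degrees and coefficient grid. Then (A.13) holds without the term $h^t$, and differences of candidates are still polynomials.

In (b), $H=a$, and $B(v_0|\cdot)$ has $s+1$ bounded derivatives near $x_0$ by (4). Its Taylor polynomial of degree $s=t$ has error $O(a^{s+1})$, so (A.13) again holds. In both cases the rest of the proof of Theorem 2 applies unchanged.

For (c), take $\epsilon=L^{-\alpha_1}$, so that $LH^da^3\epsilon^2=1$. Run Step 2 with $V=[v_0,v_0+a]$ and the single cell $U=x_0+[0,H]^d$. Some candidate is within $C\epsilon$ of $B$. Since $f\ge1/A$, $\xi'$ is bounded, and so $\rho\le C(b-B)^2$ for $|b-B|\le c_0$. Together with $\rho\ge c(b-B)^2$, (A.15) gives, with high probability,
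$$\int_U\int_V(\hat\beta-B)^2\,dv\,dx\le C\big(aH^d\epsilon^2+\log L/L\big)\le CaH^d\epsilon^2.$$
Equivalence of norms on polynomials then yields $\sup_{V\times U}|\hat\beta-B|\le C\epsilon$.

Let $\mathbb K$ be the integral from $-\infty$ of a smooth compactly supported kernel of order $s$. For $j=0,1,2$, apply the regression of Step 3 to
$$a^{-j}\,\mathbb K^{(j)}\big((\hat\beta(v_0,x_l)-b_{1l})/a\big).$$
Near $B(v_0|x)$, $\xi(\cdot|x)$ has $s+1$ bounded derivatives. Since $g=G/((n-1)(\xi-b))$, $G(\cdot|x)$ has $s+2$. The responses therefore have conditional variances $O(a^{-3})$ and conditional means $G^{(j)}(B(v_0|x_l)|x_l)+O(\epsilon)$.

The three leading terms equal
$$F,\qquad\frac{F^n}{(n-1)I},\qquad\frac1{B_v}\,\partial_v\frac{F^n}{(n-1)I},$$
evaluated at $(v_0,x_l)$. Each has $t$ bounded derivatives in $x_l$, because $B_v\ge c$. Thus $G$, $g$ and $g'$ at $B(v_0|x_0)$ are estimated with error $O_p(\epsilon)$. Both $g$ and $f$ are bounded above and away from zero there, so substitution in (1) proves (c). ∎

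## References

Bandeira, A.S., Niles-Weed, J., Rigollet, P., 2020. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2, 25–75.

Birgé, L., Massart, P., 1995. Estimation of integral functionals of a density. *Annals of Statistics* 23, 11–29.

Cherapanamjeri, Y., Daskalakis, C., Ilyas, A., Zampetakis, M., 2022. Estimation of standard auction models. arXiv:2205.02060.

Guerre, E., Perrigne, I., Vuong, Q., 2000. Optimal nonparametric estimation of first-price auctions. *Econometrica* 68, 525–574.

Luo, Y., Wan, Y., 2018. Integrated-quantile-based estimation for first-price auction models. *Journal of Business & Economic Statistics* 36, 173–180.

Ma, J., Marmer, V., Shneyerov, A., 2019. Inference for first-price auctions with Guerre, Perrigne, and Vuong's estimator. *Journal of Econometrics* 211, 507–538.

Marmer, V., Shneyerov, A., 2012. Quantile-based nonparametric inference for first-price auctions. *Journal of Econometrics* 167, 345–357.

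Patschkowski, T., Rohde, A., 2016. Adaptation to lowest density regions with application to support recovery. *Annals of Statistics* 44, 255–287.

Perry, A., Weed, J., Bandeira, A.S., Rigollet, P., Singer, A., 2019. The sample complexity of multireference alignment. *SIAM Journal on Mathematics of Data Science* 1, 497–517.

Pinkse, J., Schurter, K., 2019. Estimation of auction models with shape restrictions. arXiv:1912.07466.

Polyanskiy, Y., Wu, Y., 2020. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* 2, 1–24.
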